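# Fit by Testing and Detect Later: The Computational Price of Segmenting High-Dimensional Gaussian Means with Few Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting parameters first and locating changes afterwards is fast when every segment can be guessed roughly and is long enough to be fitted. We ask what can be computed without such segments, as when regimes recur in short spells or occupy thin regions of a graph. Each of $n$ sites carries a $p$-dimensional Gaussian observation with identity covariance, whose mean is one of $k$ unknown $s$-sparse vectors. The assignment of sites to regimes ranges over an arbitrary class. Let $T^*$ and $H^*$ be the minimax testing and estimation rates of the same problem with $p=1$. All rates below concern polynomially bounded signals and hold up to factors polynomial in $k$ and $\log(np)$.

The minimax risk is $s+H^*$. We give a polynomial-time reduction that turns any scalar test of rate $T$ and any scalar estimator of rate $H$ into an estimator of risk $sT+H$. It learns the span of the parameters from test outcomes alone, before anything is located. When $s^2\le p$, no polynomial estimator of polylogarithmic degree improves on $sT^*+H^*$, whatever the class. For segmentations that cut at most $b$ edges of a connected graph, we compute $T^*$ and $H^*$ for every graph. Assuming the planted biclique conjecture, we also determine the best polynomial-time risk on every such graph for all $s\le p$, up to $(np)^{o(1)}$ when $k=(np)^{o(1)}$.

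**Keywords:** Decoupled strategy, graph segmentation, low-degree polynomials, recurring regimes, statistical-computational gap

# 1 Introduction

Large data sets often switch between a few regimes over time, across a spatial domain, or along a network. When each regime has a high-dimensional parameter, two tasks depend on each other. The parameters are easy to fit once the regimes are located, and the regimes are often easy to locate once the parameters are known. Yang, Zhang, Liu & Liu (preprint) showed that, for change points on a line, the two tasks can be performed in turn without losing accuracy. This paper studies how far that idea reaches.

Let $\mathcal C$ be any nonempty class of labelings $z:[n]\to[k]$, where $k\le n$. We observe

$$Y=\Theta+W\in\mathbb R^{n\times p},\qquad \Theta_{i\cdot}=\theta_{z(i)}^\top,\quad z\in\mathcal C, \tag{1}$$

where $W$ has independent $N(0,1)$ entries and each $\theta_j$ has at most $s$ nonzero coordinates. Both $z$ and the $\theta_j$ are unknown. We fix $B\ge10np$, put $L=\log B$, and let $\mathcal P$ be the set of such $\Theta$ with $\|\Theta\|_F\le B$. The *risk* of an estimator is $\sup_{\Theta\in\mathcal P}\mathbb E\|\widehat\Theta-\Theta\|_F^2$, and $R^*$ is the minimax risk. Two examples guide the discussion.

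**Example 1** (Recurring regimes on a line). *The class consists of all labelings whose constant runs have length at least $\Delta$. There may be about $n/\Delta$ change points, but there are only $k$ parameter values.*

**Example 2** (Regions of a graph). *Given a connected simple graph $G$ on $[n]$, the class $\mathcal C(G,b)$ consists of all labelings for which at most $b$ edges join different labels.*

High-dimensional mean changes on a line are well understood when each segment has its own parameter (Wang & Samworth 2018, Pilliat et al. 2023). The decoupled method of Yang et al. fits the parameters between guessed locations, called initializers, and then runs a dynamic program. It needs an initializer near every change point. It also needs $\Delta\kappa^2\gg s\log(np)$, where $\kappa$ is the jump size, so each segment must support its own fit.

On general graphs, the theory mainly concerns scalar signals. Fan & Guan (2018) attain the minimax rate for Example 2 with $p=1$, up to a factor depending on the mean degree. Related work uses spanning trees (Sharpnack et al. 2013, Madrid Padilla et al. 2018) or studies partition recovery (Yu et al. 2022). Applying a scalar estimator to each active coordinate multiplies its risk by about $s$.

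Computational barriers are known for particular unstructured patterns, including sparse principal components (Berthet & Rigollet 2013), submatrices (Ma & Wu 2015) and sparse clustering (Löffler et al. 2022). Wang et al. (2023) study principal components with path and tree structure. To our knowledge, no earlier result identifies the computational rate for an arbitrary class $\mathcal C$, or for every graph.

## 1.1 Our contribution

We address three questions.

**(Q1)** What accuracy is possible in model (1) when computation is free?

**(Q2)** How can the parameters be fitted first if no useful set of sites is known to lie inside one regime?

**(Q3)** Could an efficient procedure that couples fitting and location do better?

The answers depend on $\mathcal C$ through only two numbers. These are the minimax testing rate $T^*$ and the minimax estimation rate $H^*$ of the scalar problem, defined in Section 2.1. The statements in this subsection ignore factors polynomial in $k$ and $L$.

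For (Q1), the minimax risk is $s+H^*$ (Theorem 1).

For (Q2), we replace initializers by a scalar test. From any test of rate $T$ and any scalar estimator of rate $H$, our algorithm `TestFit` obtains risk $sT+H$ with polynomial overhead (Theorem 2). Thus each parameter coordinate need only be strong enough to be detected. It may be far too weak to be segmented.

For (Q3), suppose $s^2\le p$. For every class, polynomial estimators of polylogarithmic degree have risk at least $sT^*+H^*$ (Theorem 3). For Example 2 we compute both scalar rates on every graph and attain them in polynomial time (Theorem 4). We then prove a matching bound against all polynomial-time estimators under the planted biclique conjecture (Theorem 5).

Table 1 lists some consequences. Its last row shows that two connected regions in the plane can already turn an additive rate into a multiplicative one.

Table 1: Rates for $s^2\le p$ and $k\ge2$, up to factors polynomial in $k$ and $L$.

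| Class | Minimax risk | Risk of `TestFit` | Matching lower bound |
|---|---|---|---|
| Example 1 | $s+n/\Delta$ | $s\sqrt{n/\Delta}+n/\Delta$ | low degree; planted biclique |
| Bounded-degree graph, $b\le n$ | $s+b$ | $s\min(b,\sqrt n)+b$ | low degree; planted biclique |
| Square grid, two connected regions, $b\le\sqrt n$ | $s+b$ | $sb$ | low degree |

## 1.2 Organization and notations

Section 2 presents the algorithm. Section 3 gives the results for arbitrary classes, and Section 4 computes explicit rates. Section 5 concludes. All proofs are in the supplementary material at the end.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $s_0=\min(s,\lfloor\sqrt p\rfloor)$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian vector in $\mathbb R^n$. We write $x\lessapprox y$ if $x\le C(kL)^Cy$, and $x\approx y$ if this holds in both directions. Procedures may be randomized. Real arithmetic and Gaussian sampling have unit cost.

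# 2 A decoupled framework based on tests

## 2.1 Scalar procedures and initializers

The scalar signals compatible with $\mathcal C$ form the cone

$$\mathcal F=\big\{(a_{z(1)},\dots,a_{z(n)})^\top: z\in\mathcal C,\ a\in\mathbb R^k\big\}.$$

A test $\phi$ with values in $\{0,1\}$ has *rate* $T$ if

$$\mathbb E\phi(g)\le\tfrac14,\qquad \mathbb E\phi(f+g)\ge\tfrac34\quad\text{for all }f\in\mathcal F\text{ with }\|f\|^2\ge T.$$

An estimator $\psi$ has *rate* $H$ if $\mathbb E\|\psi(f+g)-f\|^2\le H$ for all $f\in\mathcal F$ with $\|f\|\le B$. Let $T^*$ and $H^*$ be the infima of these rates. Since $\mathcal F$ contains the constant vectors, $T^*\ge1$ and $H^*\ge c$.

**Remark 1** (Initializers give a test). Suppose a list $\mathcal A$ of sets has the following property: every nonempty regime of every $z\in\mathcal C$ contains a listed set holding at least a fraction $\rho$ of its sites. Some regime carries energy at least $\|f\|^2/k$. Hence the scan $\max_{A\in\mathcal A}|A|^{-1/2}|\sum_{i\in A}y_i|$ gives a test of rate $Ck\log(2|\mathcal A|)/\rho$. Good initializers therefore make $T$ logarithmic. Our framework also allows tests, such as the chi-squared test, that point to no location.

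## 2.2 Fitting by random probes

Every $\Theta\in\mathcal P$ has rank at most $k$ and at most $ks$ nonzero columns. Moreover,

$$\Theta w\in\mathcal F\qquad\text{for every }w\in\mathbb R^p. \tag{2}$$

The scalar test can thus be applied to any projection of the data. It should reject more often when $w$ is aligned with the parameters, so we average $ww^\top$ over the directions that cause a rejection. This is the principal Hessian matrix of Li (1992), with the test outcome as response.

A standard device makes different projections independent. If $X=\Xi+W$ and $\|\Omega\|_{\rm op}\le1$, then with fresh noise $W'$,

$$X\Omega+W'(I-\Omega^\top\Omega)^{1/2}=\Xi\Omega+\text{standard Gaussian noise}. \tag{3}$$

The same applies to multiplication on the left. Taking $\Omega=J^{-1/2}[I,\dots,I]$ gives $J$ independent *clones* of $X$, each with mean $\Xi/\sqrt J$.

## 2.3 Algorithm `TestFit` and its strengths

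Put $J=\lceil32L\rceil$ and $q=\lceil3kL\rceil$, and let $C_0$ be a large absolute constant.

**Algorithm 1** `TestFit`$(Y,\phi,\psi,k,B)$

Split $Y$ into three clones $Y^{(1)},Y^{(2)},Y^{(3)}$.

**Fitting step**

**Step 1-1.** Split each column of $Y^{(1)}$ into $J$ clones. Keep the column if $\phi$ rejects on at least half of them. Let $S$ be the kept set, $d=|S|$, and $m=\lceil C_0k^2L^2(d+L)\rceil$.

**Step 1-2.** Split the submatrix $Y^{(2)}_{\cdot S}$ into clones $X_1,\dots,X_q$, and set $P=I_d$. For $r=1,\dots,\min(q,d)$:

1. Draw independent $w_1,\dots,w_m\sim N(0,P)$ and scales $\sigma_1,\dots,\sigma_m$ with $\log\sigma_i$ uniform on $[-2L,0]$.
2. Put $\Omega=[\sigma_1w_1,\dots,\sigma_mw_m]/(3\sqrt m)$. Apply (3) to $X_r$, and call the resulting columns $y_1,\dots,y_m$.
3. Let $v_r$ be a leading unit eigenvector, within the range of $P$, of
$$\widehat\Sigma=\frac1m\sum_{i=1}^m\phi(y_i)(w_iw_i^\top-P).$$
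4. Replace $P$ by $P-v_rv_r^\top$.

If $\|\Omega\|_{\rm op}>1$ in some round, take any unit vector in the range of $P$ as $v_r$. Extend the $v_r$ by zero outside $S$, and let $V$ have them as columns.

**Detection step**

**Step 2.** Return $\widehat\Theta=\sqrt3\sum_r\psi(Y^{(3)}v_r)\,v_r^\top$.

The algorithm does not need to know $s$, $T$ or $H$. It calls the test at most $pJ+mq$ times, and its other operations take time polynomial in $n$, $p$ and $L$. The location search $\psi$ runs at most $q$ times, on scalar data, after the fit is complete.

# 3 Theoretical results

The results in this section hold for every class $\mathcal C$. Except in Corollary 1, they need no condition on the sizes of the regimes or the distances between their parameters.

## 3.1 The statistical benchmark

**Theorem 1.** *In model (1),*

$$c(s+H^*)\le R^*\le Ck^2L(s+H^*).$$

*Moreover, $T^*\le CH^*$.*

The upper bound uses an exhaustive joint search over parameters and locations. The last inequality shows that $sT^*+H^*$ is at most of the order of the coordinatewise rate $sH^*$.

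## 3.2 Results for the fitting and detection steps

**Theorem 2.** *Let $\phi$ have rate $T$ and $\psi$ have rate $H$. For every $\Theta\in\mathcal P$, Algorithm 1 satisfies:*

*(i) $\|\Theta(I-VV^\top)\|_F^2\le Ck^5L^4\,sT$ with probability at least $1-B^{-2}$;*

*(ii) $\mathbb E\|\widehat\Theta-\Theta VV^\top\|_F^2\le CkL\,H$.*

*Consequently its risk is at most $C(k^5L^4\,sT+kL\,H)$.*

**Technical novelty in proving Theorem 2.** Two difficulties arise because the test is a black box.

First, its power is unconstrained below the level $T$, so the Hessian matrix at any fixed scale may vanish. With log-uniform scales, the trace of $\mathbb E\widehat\Sigma$ becomes the integral of a derivative. It then depends only on the rejection probabilities at the two ends of the range, where the test is controlled.

Second, the test may react mainly to a direction that carries little energy, so removing that direction may barely reduce the residual. We measure progress by $\det(I+\Gamma\Gamma^\top)$, where $\Gamma$ is the residual signal. Each round divides this determinant by four until the residual is small. Iterative subspace constructions also appear in multi-index learning (Diakonikolas et al. 2025).

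Once the fit succeeds, the number of mislabeled sites no longer involves $s$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\|\theta_j-\theta_l\|\ge\kappa$ for all $j\ne l$ and that each regime has at least $n_{\min}$ sites in total. Let $\alpha\in(0,1)$ and assume, with $C$ large enough, that*

$$n_{\min}\kappa^2\ge C(k^5L^4sT+kLH/\alpha).$$

*Apply a constant-factor $k$-means approximation (Kanungo et al. 2004) to the rows of $\widehat\Theta$. With probability at least $1-\alpha-B^{-2}$, it mislabels $O(kLH/(\alpha\kappa^2))$ sites, up to a permutation of the labels.*

## 3.3 A lower bound for low-degree estimators

Low-degree polynomials are a standard restricted model of efficient estimation (Schramm & Wein 2022). For even $D\ge2$, define

$$\tau_D^{-1}=\min_\pi\big(\mathbb E\langle u,u'\rangle^D\big)^{1/D}, \tag{4}$$

where $u,u'$ are independent draws from a distribution $\pi$ on the unit vectors of $\mathcal F$.

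**Theorem 3.** *Let $D\ge2$ be even.*

*(i) There is a scalar test of rate $CD^3\tau_D$ that thresholds the absolute value of a polynomial of degree $D$.*

*(ii) There is a prior on $\mathcal P$, supported on matrices with $\|\Theta\|_F^2=c\,s_0\tau_D/D^2$, with the following property. Every estimator whose entries are polynomials in $Y$ of degree less than $D$ has Bayes risk at least $\|\Theta\|_F^2-1$.*

*In particular, every such estimator has risk at least $c(s_0T^*/D^5+s+H^*)$.*

Under the prior in (ii), low-degree estimators do essentially no better than returning zero. When $s^2\le p$ and $D$ is polylogarithmic, the bound matches Theorem 2 used with optimal scalar procedures.

The match for the fitting step holds even if the optimal scalar test is hard to compute. Once its coefficients are stored, the test in (i) takes time $n^{O(D)}$. With this test, the fitting error of Algorithm 1 is $\lessapprox D^3s\tau_D$, which agrees with (ii) up to powers of $D$, $k$ and $L$.

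# 4 Explicit rates

Throughout this section $k\ge2$ and $b\ge1$.

## 4.1 Segmentation on an arbitrary graph

For an integer $\beta\ge1$, let $M_G(\beta)$ be the largest number of disjoint nonempty vertex sets that each have at most $\beta$ outgoing edges. Define

$$t_G(b)=1\vee\max_\beta\min\Big\{\frac b\beta,\sqrt{M_G(\beta)}\Big\},\qquad h_G(b)=1\vee\max_\beta\min\Big\{\frac b\beta,M_G(\beta)\Big\}.$$

**Theorem 4.** *For every connected simple graph $G$, the class $\mathcal C(G,b)$ satisfies*

$$cL^{-1/2}t_G(b)\le T^*\le CL^2t_G(b),\qquad cL^{-1}h_G(b)\le H^*\le CL^2h_G(b).$$

*The upper bounds are attained in polynomial time without knowledge of $b$.*

For graphs of bounded degree, $t_G(b)$ has order $\min(b,\sqrt n)$ and $h_G(b)$ has order $\min(b,n)$. For an $a$-regular, $a$-edge-connected graph such as the hypercube, the same formulas hold with $b$ replaced by $1\vee(b/a)$.

To cover all efficient estimators, we use a nonuniform form of the bipartite planted clique conjecture (Brennan & Bresler 2020).

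**Assumption 1** (Planted biclique). *Fix $\epsilon>0$ and any sequence with $M,p\to\infty$, $\log M\asymp\log p$, $N\le M^{1/2-\epsilon}$ and $s\le p^{1/2-\epsilon}$. Consider an $M\times p$ matrix of independent fair bits. No randomized polynomial-time algorithm, even with polynomial advice, detects with vanishing error probabilities whether a uniformly random $N\times s$ submatrix has been set to one.*

**Theorem 5.** *For the class $\mathcal C(G,b)$ and any $1\le s\le p$, put*

$$\mathcal R=\min(s,\sqrt p)\,t_G(b)+s+h_G(b).$$

*(i) The minimax risk satisfies $R^*\approx s+h_G(b)$, and a polynomial-time estimator has risk $\lessapprox\mathcal R$.*

*(ii) Suppose Assumption 1 holds. Along any sequence of graphs and parameters with $np\to\infty$ and $B\le(np)^{O(1)}$, every polynomial-time estimator has risk at least $(np)^{-o(1)}\mathcal R$.*

The lower bound holds on each given sequence of graphs, including paths and lattices. For $k=(np)^{o(1)}$, the theorem determines the exponent of the best polynomial-time risk.

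## 4.2 Recurring regimes and connected regions

**Corollary 2.** *In Example 1, $T^*\asymp\sqrt{n/\Delta}$ and $H^*\approx n/\Delta$, and both rates are attained in polynomial time. Hence $R^*\approx s+n/\Delta$, and Algorithm 1 has risk $\lessapprox s\sqrt{n/\Delta}+n/\Delta$. If $s^2\le p$, then under the conditions of Theorem 5(ii) no polynomial-time estimator improves the latter rate by more than $(np)^{o(1)}$.*

Suppose there are boundedly many regimes, each occupying a fixed fraction of the line. Up to logarithms, the condition of Corollary 1 becomes

$$\Delta\kappa^2\gtrsim1+s\sqrt{\Delta/n}.$$

Recurrence thus reduces the dependence on $s$ by a factor $\sqrt{n/\Delta}$, compared with the segmentwise condition $\Delta\kappa^2\gtrsim s$.

**Corollary 3.** *Let $G$ be the $\sqrt n\times\sqrt n$ grid, $k=2$ and $b\le\sqrt n$. Restrict $\mathcal C(G,b)$ to labelings in which each regime is connected or empty. Then $T^*\approx H^*\approx b$ and $R^*\approx s+b$. Algorithm 1 attains risk $\lessapprox sb$ in polynomial time. If $s^2\le p$ and $D\ge2$ is even, every polynomial estimator of degree less than $D$ has risk $\gtrapprox sb/D^5$.*

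The difficulty comes from regions shaped like a thin monotone curve on a zero background. Given the mean vector, the best-fitting curve is found by dynamic programming. Given the curve, the mean vector is estimated by a thresholded average. The low-degree barrier arises only because both are unknown.

# 5 Conclusions

In the sparse Gaussian mean model with few regimes, a scalar test is enough to fit the parameters first. The price per coordinate is the testing rate of the segmentation class. For $s^2\le p$, low-degree estimators must pay this price in every class. On graphs, all polynomial-time estimators must pay it if the planted biclique conjecture holds.

Several limitations remain. The powers of $k$ and $L$ are not optimized, so the rates are sharp only for slowly growing $k$. For general classes, the bounds do not match when $s>\sqrt p$. Finally, (3) uses independent Gaussian noise of known variance, so regression models and dependent observations would need new arguments.

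# Supplementary material

We use standard Gaussian and sub-exponential concentration bounds (Vershynin 2018) and two further facts.

**(F1)** The least squares estimator over a finite set $\mathcal N$, based on $\Theta+W$, has mean squared error at most $C\{\min_{A\in\mathcal N}\|A-\Theta\|_F^2+\log(2|\mathcal N|)\}$. This also applies when $\mathcal N$ is computed from independent clones.

**(F2)** Let $Z$ be the size of the intersection of two independent uniform $N$-subsets of $[M]$, where $N^2\le M$. Then $\mathbb E\binom Zj\le\binom Nj(N/M)^j\le1/j!$. Hence $\mathbb Ex^Z\le e^{x-1}$ for $x\ge1$, and $(\mathbb EZ^D)^{1/D}\le C_1D$ for an absolute constant $C_1\ge1$.

## A Proof of Theorem 1

Signals supported on one column give $R^*\ge H^*$. Signals with equal rows, whose first $s$ entries are $\pm n^{-1/2}$, give $s$ independent two-point problems. Hence $R^*\ge cs$.

The upper bound follows the entropy method of Yang & Barron (1999). Let $\mathcal F_B=\{f\in\mathcal F:\|f\|\le B\}$ and $r=4\sqrt{H^*}$. Suppose $N$ points of $\mathcal F_B$ have pairwise distances in $(tr,4tr]$ for some $t\ge1$. After division by $t$ they remain in $\mathcal F_B$. By Markov's inequality, an estimator of rate $2H^*$ identifies the true point among them with probability at least $1/2$. Fano's inequality gives

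$$\tfrac12\log N\le\log2+(4r)^2/2,$$

so $\log N\le CH^*$. Therefore the part of $\mathcal F_B$ in any ball of radius $2tr$ is covered by $e^{CH^*}$ balls of radius $tr$. Iterating over $O(L)$ dyadic scales gives an $r$-net of $\mathcal F_B$ with at most $e^{CLH^*}$ points.

Write $\Theta=\sum_jf_jv_j^\top$, where the $v_j$ form an orthonormal basis of the row space. There are at most $k$ terms. Each $v_j$ is $ks$-sparse, and $f_j=\Theta v_j\in\mathcal F_B$ by (2). The $ks$-sparse unit vectors have a $B^{-1}$-net of unit vectors of size at most $e^{CksL}$. Replacing each $f_j$ and $v_j$ by a net point changes $\Theta$ by at most $k(r+1)$ in Frobenius norm. The resulting finite set has log-cardinality at most $CkLH^*+Ck^2sL$, so (F1) gives the upper bound.

For the last assertion, split $y=f+g$ into two clones. Compute an estimate $\hat f$ of rate $2H^*$ from the first. Reject if the inner product of the second clone with $\hat f/\|\hat f\|$ exceeds $2$, or if $\|y\|^2>10n$; here and below $0/0=0$. The level is below $1/4$. The first rule has power at least $3/4$ when $CH^*\le\|f\|^2\le B^2$, by Markov's inequality. The second has power at least $3/4$ when $\|f\|>B$. ∎

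## B Proofs of Theorem 2 and Corollary 1

**Lemma B.1.** *Let $P$ be an orthogonal projector on $\mathbb R^d$. Let $A=AP\in\mathbb R^{n\times d}$ have rank at most $k$ and range contained in $\mathcal F$, with $\|A\|_F\le B$ and $\|A\|_{\rm op}^2\ge100T$. With $w$ and $\sigma$ drawn as in Algorithm 1, put*

$$\Sigma=\mathbb E\big[\phi(\sigma Aw+g)(ww^\top-P)\big].$$

*Then $\Sigma=A^\top K$ for a matrix $K$ with $\|K\|_{\rm op}\le1$, and the largest eigenvalue of $\Sigma$ is at least $\lambda:=1/(6kL)$.*

*Proof.* The function $h(x)=\mathbb E\phi(x+g)$ is smooth, and $\nabla h(x)=\mathbb E[\phi(x+g)g]$ has norm at most one. Gaussian integration by parts in $w$ gives

$$\Sigma=A^\top K,\qquad K=\mathbb E\big[\sigma\nabla h(\sigma Aw)w^\top\big].$$

For unit vectors $u,v$ we have $|u^\top Kv|\le\mathbb E|w^\top v|\le1$.

Let $Q(\sigma)=\mathbb E_wh(\sigma Aw)$. Taking the trace and using the density $1/(2L\sigma)$ on $[B^{-2},1]$,

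$$\operatorname{tr}\Sigma=\mathbb E[\sigma Q'(\sigma)]=\frac{Q(1)-Q(B^{-2})}{2L}.$$

Since $h$ is $1$-Lipschitz, $Q(B^{-2})\le\frac14+B^{-2}\|A\|_F\le0.35$. Also $\|Aw\|\ge\|A\|_{\rm op}|\xi|$ for a standard normal $\xi$, so

$$Q(1)\ge\tfrac34\,\mathbb P(|\xi|\ge0.1)\ge0.69.$$

Thus $\operatorname{tr}\Sigma\ge1/(6L)$. The matrix $\Sigma$ is symmetric with rank at most $k$, which proves the eigenvalue bound. ∎

**Proof of Theorem 2.** We rename $\Theta/\sqrt3$ as $\Theta$, which affects only constants.

*Screening.* By Hoeffding's inequality, outside an event of probability $pe^{-J/8}\le B^{-3}$, Step 1-1 discards every zero column and keeps every column of squared norm at least $JT$. Condition on such an outcome. Then $d\le ks$, and the discarded columns have total energy at most $ksJT$. Let $\Theta_S$ be the matrix of kept columns. If $d\le q$, the $v_r$ span $\mathbb R^S$ and (i) follows. Assume now that $d>q$.

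*One round.* Condition on the earlier rounds. Put $\Gamma=\Theta_SP$ and $A=\Gamma/(3\sqrt{mq})$, and suppose that

$$\|\Gamma\|_{\rm op}^2\ge900\,mqT. \tag{5}$$

By (2), Lemma B.1 applies to $A$.

Since $d\le m$ and $\sigma_i\le1$, we have $\|\Omega\|_{\rm op}\le1$ except with probability $e^{-m/2}$. On that event, (3) gives $y_i=\sigma_iAw_i+g_i$, where the $g_i$ are conditionally independent standard Gaussian vectors. On the complement, define $y_i$ by the same formula with fresh $g_i$, for the analysis only. The triples $(\sigma_i,w_i,g_i)$ are then i.i.d. with independent components.

For a unit vector $u$, the variables $\phi(y_i)\,u^\top(w_iw_i^\top-P)u$ have sub-exponential norm at most $C$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-2B^{-5}$,

$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{(d+L)/m}\le\lambda/5,$$

provided $C_0$ is large. The leading eigenvalue $\hat\lambda$ of $\widehat\Sigma$ is then at least $4\lambda/5$. Its eigenvector $v=v_r$ satisfies

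$$v=\frac{\Sigma v}{\hat\lambda}+\frac{(\widehat\Sigma-\Sigma)v}{\hat\lambda}=\Gamma^\top x+e,\qquad x=\frac{Kv}{3\hat\lambda\sqrt{mq}}.$$

Here $\|e\|\le1/4$, and $\|x\|\le2.5\,kL/\sqrt m\le1/4$. Both $(I+\Gamma^\top\Gamma)^{-1/2}$ and $(I+\Gamma^\top\Gamma)^{-1/2}\Gamma^\top$ are contractions. Therefore

$$v^\top(I+\Gamma^\top\Gamma)^{-1}v\le(\|x\|+\|e\|)^2\le\tfrac14.$$

The next residual is $\Gamma_+=\Gamma(I-vv^\top)$. The matrix determinant lemma gives

$$\frac{\det(I+\Gamma_+\Gamma_+^\top)}{\det(I+\Gamma\Gamma^\top)}=1-v^\top\Gamma^\top(I+\Gamma\Gamma^\top)^{-1}\Gamma v=v^\top(I+\Gamma^\top\Gamma)^{-1}v\le\tfrac14. \tag{6}$$

*All rounds.* The probability that some round satisfies (5) but not (6) is at most $3qB^{-5}\le3B^{-3}$. The determinant starts at no more than $(1+B^2)^k<4^q$ and is always at least one. Outside the exceptional event, (5) must therefore fail in some round. Later projections cannot increase the residual norm, and the residual has rank at most $k$. Hence, with overall probability at least $1-4B^{-3}\ge1-B^{-2}$,

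$$\|\Theta(I-VV^\top)\|_F^2\le ksJT+900\,kmqT\le Ck^5L^4sT.$$

This proves (i).

*Detection.* Given $V$, the vector $Y^{(3)}v_r$ has law $N(\Theta v_r,I)$, with $\Theta v_r\in\mathcal F$ and $\|\Theta v_r\|\le B$. The $v_r$ are orthonormal, so the mean squared error in (ii) is at most $qH$. Finally,

$$\|\widehat\Theta-\Theta\|_F^2=\|\widehat\Theta-\Theta VV^\top\|_F^2+\|\Theta(I-VV^\top)\|_F^2.$$

The last term never exceeds $B^2$, so the failure event in (i) contributes at most one to the risk. ∎

**Proof of Corollary 1.** On the event in Theorem 2(i), $\|(I-VV^\top)\theta_j\|\le\kappa/4$ for every $j$. The projected parameters are thus $\kappa/2$-separated.

We now argue as in Lei & Rinaldo (2015). Let $\bar\Theta$ be the matrix of assigned $k$-means centers. Since $\Theta VV^\top$ has $k$ distinct rows, the approximation guarantee and Markov's inequality give, with probability at least $1-\alpha$,

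$$\|\bar\Theta-\Theta VV^\top\|_F^2\le C\|\widehat\Theta-\Theta VV^\top\|_F^2\le C'kLH/\alpha.$$

Call a site good if its row error is below $\kappa/4$. At most $16C'kLH/(\alpha\kappa^2)<n_{\min}$ sites are not good, so every regime has a good site. Good sites from different regimes have different centers. As there are only $k$ centers, all good sites are labeled correctly up to one permutation. ∎

## C Proof of Theorem 3

The unit vectors of $\mathcal F$ form a compact set. Let $\mathcal M=\mathbb E_\pi u^{\otimes D}$ be the point of least norm in the convex hull of their $D$-th tensor powers. Then $\pi$ attains (4), and

$$\|\mathcal M\|^2=\tau_D^{-D},\qquad\langle\mathcal M,u^{\otimes D}\rangle\ge\|\mathcal M\|^2\quad\text{for all unit }u\in\mathcal F.$$

Also $\tau_D\le\sqrt n$, because $\mathbb E\langle u,u'\rangle^2=\|\mathbb Euu^\top\|_F^2\ge1/n$.

*(i)* Let $F$ be the Hermite polynomial of degree $D$ with coefficient tensor $\mathcal M/\|\mathcal M\|$. Then $\mathbb EF(g)^2=D!$, and for $f\in\mathcal F$,

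$$\mathbb EF(f+g)=\langle\mathcal M,f^{\otimes D}\rangle/\|\mathcal M\|\ge(\|f\|^2/\tau_D)^{D/2}.$$

Reject when $|F|>2\sqrt{D!}$. This test has level at most $1/4$.

Carbery & Wright (2001) show that every nonzero polynomial $U$ of degree at most $D$ satisfies

$$\mathbb P\big\{|U(g)|\le\eta\,(\mathbb EU(g)^2)^{1/2}\big\}\le CD\eta^{1/D}\qquad(\eta>0).$$

Apply this to $U=F(f+\cdot)$. The probability of not rejecting is at most $CD^{3/2}\sqrt{\tau_D}/\|f\|$, which proves (i).

*(ii)* Put $\gamma^2=1/(9D)$ and $a^2=\gamma^2\tau_D/(C_1D)$. Let $\Theta=a\,u\mathbf 1_S^\top$, where $u\sim\pi$ and $S$ is an independent uniform $s_0$-subset of $[p]$. Then $\Theta\in\mathcal P$ and $\|\Theta\|_F^2=a^2s_0$.

Regard $\Theta$ as a vector, and let $\mathcal M_i=\mathbb E\Theta^{\otimes i}$. For an independent copy $\Theta'$ we have $\langle\Theta,\Theta'\rangle=a^2\langle u,u'\rangle|S\cap S'|$. By (F2) and (4),

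$$\|\mathcal M_i\|^2=\mathbb E\langle\Theta,\Theta'\rangle^i\le\gamma^{2i}\qquad(1\le i\le D).$$

Let $\Psi$ be a vector-valued polynomial of degree less than $D$, and write $\|\Psi\|_W^2=\mathbb E\|\Psi(W)\|^2$. Its Hermite expansion gives $\|\nabla^i\Psi\|_W\le D^{i/2}\|\Psi\|_W$. By Taylor's formula,

$$\mathbb E_\Theta\Psi(\Theta+W)=\sum_{i<D}\frac1{i!}\nabla^i\Psi(W)[\mathcal M_i].$$

As in Schramm & Wein (2022), apply Jensen's inequality to the average over $\Theta$. This yields

$$\zeta:=(\mathbb E\|\Psi(Y)\|^2)^{1/2}\ge\Big(1-\sum_{i\ge1}\frac{(\gamma\sqrt D)^i}{i!}\Big)\|\Psi\|_W\ge0.6\,\|\Psi\|_W.$$

The same expansion gives

$$\mathbb E\langle\Psi(Y),\Theta\rangle=\sum_{i<D}\frac{\langle\mathbb E\nabla^i\Psi(W),\mathcal M_{i+1}\rangle}{i!}\le\gamma e^{1/3}\|\Psi\|_W\le\tfrac73\gamma\zeta.$$

The Bayes risk is therefore at least

$$a^2s_0-\tfrac{14}3\gamma\zeta+\zeta^2\ge a^2s_0-(7\gamma/3)^2\ge a^2s_0-1.$$

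For the final assertion, (i) gives $\tau_D\ge cT^*/D^3$. Combining (ii) with the lower bound of Theorem 1 absorbs the term $-1$. ∎

## D Lower bounds from disjoint blocks

Say that $\mathcal C$ *contains an $(M,N)$ block system*, for integers $M,N\ge1$, if there are disjoint sets $A_1,\dots,A_M$ with two properties. Their sizes lie in $(\nu/2,\nu]$ for some $\nu>0$. The indicator of every union of at most $N$ of them belongs to $\mathcal F$.

**Lemma D.1.** *Suppose $\mathcal C$ contains an $(M,N)$ block system, and put $x=\min(N,\sqrt M)$. Then:*

*(i) $H^*\ge c\min(N,M)$;*

*(ii) $T^*\ge cx$;*

*(iii) under Assumption 1, along any sequence with $np\to\infty$ and $B\le(np)^{O(1)}$, every polynomial-time estimator has risk at least $(np)^{-o(1)}s_0x$.*

*Proof.* (i) Give each of $\min(N,M)$ blocks the value $0$ or $\nu^{-1/2}$, independently and uniformly. These are independent two-point problems with squared distances in $(1/2,1]$.

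(ii) Give $\lfloor x\rfloor$ uniformly chosen blocks the value $(4\nu)^{-1/2}$. Every resulting $f$ has $\|f\|^2>\lfloor x\rfloor/8$. By (F2), the chi-squared divergence of the mixture from the null is

$$\mathbb Ee^{\langle f,f'\rangle}-1\le\exp(e^{1/4}-1)-1<\tfrac12.$$

The total variation distance is thus below $1/2$, so no test has rate $\lfloor x\rfloor/8$.

(iii) Suppose the risk is at most $(np)^{-\epsilon}s_0x$ along a subsequence, for some $\epsilon>0$. By Theorem 1 and (i), the risk is at least $c(s_0+x)$. Hence both $s_0$ and $x$ exceed $c(np)^\epsilon$, and $\log M\asymp\log p\asymp\log(np)$. Put

$$N'=\lfloor x(np)^{-\epsilon/4}\rfloor,\qquad s'=\lfloor s_0(np)^{-\epsilon/4}\rfloor.$$

Then $N'\le M^{1/2-\epsilon/4}$ and $s'\le p^{1/2-\epsilon/4}$. Moreover, $N's'/L\to\infty$ and the risk is $o(N's'/L)$. We use the estimator to detect an $N'\times s'$ biclique in an $M\times p$ matrix.

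First we convert bits to Gaussians, following Ma & Wu (2015) and Brennan et al. (2018). Let $\mu=1/(5\sqrt L)$, and let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw, obtained by rejection sampling, from the density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$.

The negative part of $2\varphi(t)-\varphi(t-\mu)$ has mass at most $\mathbb P\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le B^{-5}$. A fair bit is therefore mapped to within $B^{-5}$ of $N(0,1)$ in total variation. The total error over the matrix is $o(1)$.

Split the resulting matrix into clones $X_1,X_2$. Up to this error, they are independent Gaussian matrices with a common mean $\Xi$. Under the null, $\Xi=0$. Under the alternative, $\Xi$ equals $\mu/\sqrt2$ on the planted submatrix and zero elsewhere, so $\|\Xi\|_F^2=\omega^2:=N's'/(50L)$.

Let $U=\nu^{-1/2}[\mathbf 1_{A_1},\dots,\mathbf 1_{A_M}]$, whose singular values lie in $(2^{-1/2},1]$. By (3), we can turn $X_1$ into an observation from model (1) with $\Theta=U\Xi\in\mathcal P$. Run the estimator and put $\widehat\Xi=U^+\widehat\Theta$, where $U^+$ is the pseudoinverse. Then $\mathbb E\|\widehat\Xi-\Xi\|_F^2=o(\omega^2)$.

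Reject if $\langle\widehat\Xi,X_2\rangle/\|\widehat\Xi\|_F>\omega/2$. Under the null, this statistic is conditionally standard normal or zero. Under the alternative, it equals $(1-o_p(1))\omega$. Since $\omega\to\infty$, both error probabilities vanish. The procedure runs in polynomial time with the blocks as advice, contradicting Assumption 1. ∎

## E Proofs for Section 4

The next lemma combines a decomposition into highly connected parts, as in Benczúr & Karger (1996), with spanning-tree wavelets and depth-first orderings (Sharpnack et al. 2013, Madrid Padilla et al. 2018).

**Lemma E.1.** *From $G$ one can construct in polynomial time at most $n^2+1$ orthonormal bases of $\mathbb R^n$, each divided into coarse and fine vectors, with the following properties. For every $z\in\mathcal C(G,b)$:*

*(a) some basis has at most $2t_G(b)^2$ coarse vectors and at most $CLt_G(b)$ active fine vectors;*

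*(b) some basis has at most $2h_G(b)$ coarse vectors and at most $CLh_G(b)$ active fine vectors.*

*Here a fine vector is active unless it is orthogonal to every signal that is constant on the regimes of $z$.*

*Proof.* A spanning forest defines a basis as follows. The coarse vectors are the normalized indicators of its trees. List each tree in depth-first order and bisect the list recursively. The associated Haar vectors are the fine vectors.

Suppose $z$ cuts $j$ edges of the forest. A depth-first tour uses each edge twice, so the label changes at most $2j$ times within the lists. Each change lies inside at most $\lceil\log_2n\rceil$ Haar intervals. Hence at most $CLj$ fine vectors are active.

Fix an integer $\beta\ge1$. Starting from $[n]$, repeatedly split any part whose induced subgraph has a cut with fewer than $2\beta$ edges. Let $m_\beta$ be the final number of parts. Fewer than $2\beta m_\beta$ edges join different parts. At least half of the parts therefore have at most $8\beta$ outgoing edges, so

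$$m_\beta\le2M_G(8\beta).$$

Each part is a singleton or is $2\beta$-edge-connected. A $2\beta$-edge-connected graph has $\beta$ edge-disjoint spanning trees (Nash-Williams 1961, Tutte 1961), and they can be found in polynomial time (Roskind & Tarjan 1985). We thus obtain $\beta$ edge-disjoint spanning forests, each with $m_\beta$ trees. One of them has at most $b/\beta$ edges cut by $z$.

For $\beta\ge n$ all parts are singletons, so it suffices to list the forests with $\beta\le n$. We add one spanning tree of $G$ to the list.

To prove (a), let $t=t_G(b)$. If $b\le8t$, use the spanning tree. Otherwise let $\beta\ge1$ be the largest integer with $8\beta<b/t$. Since $b/(8\beta)>t$, the definition of $t$ gives $M_G(8\beta)\le t^2$. Maximality gives $b/\beta\le16t$. This proves (a). The same argument with $h_G(b)$ proves (b). ∎

**Proof of Theorem 4.** For the test, examine every basis in Lemma E.1. In a basis with $m$ coarse vectors, reject if the sum of squared coarse coefficients exceeds $m+C(\sqrt{mL}+L)$, or if some fine coefficient exceeds $C\sqrt L$ in absolute value. A union bound gives level at most $1/4$.

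Suppose $\|f\|^2\ge C'L^2t_G(b)$ with $C'$ large, and consider the basis in (a). Either the coarse energy of $f$ is a large multiple of $\sqrt{mL}+L$, or some squared fine coefficient is a large multiple of $L$. In both cases the power is at least $3/4$.

For the estimator, use two clones. With the first, and in each basis, keep the coarse coefficients and hard-threshold the fine ones at $C\sqrt L$. In the basis from (b), the mean squared error is at most $CL^2h_G(b)$. Select among these estimates by least squares on the second clone, and apply (F1).

For the lower bounds, fix $\beta\le b$ and group the $M_G(\beta)$ sets by dyadic size. The largest group is an $(M,\lfloor b/\beta\rfloor)$ block system with

$$M\ge c\,M_G(\beta)/L. \tag{7}$$

Indeed, a union of at most $b/\beta$ such sets has at most $b$ outgoing edges. Apply Lemma D.1(i) and (ii), and maximize over $\beta$. Values $\beta>b$ are covered by $T^*\ge1$ and $H^*\ge c$. ∎

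**Proof of Theorem 5.** Theorems 1 and 4 give the minimax rate. Part (ii) follows from (7) and Lemma D.1(iii), together with $R^*\ge c\{s+h_G(b)/L\}$. For $s\le\sqrt p$, the polynomial-time bound follows from Theorems 2 and 4.

For $s>\sqrt p$, we replace the fitting step by screening and principal components, in the spirit of Johnstone & Lu (2009). Each stage below uses a fresh clone, and we absorb the constant rescaling into $\Theta$. We run the procedure in every basis and analyze the basis from Lemma E.1(a). Write $t=t_G(b)$. All bounds hold outside an event of probability $CB^{-2}$.

Express the columns of the data in this basis. Keep the coarse rows, and keep the fine rows of squared norm above $p+C(\sqrt{pL}+L)$. No inactive fine row is kept, and the discarded signal has energy at most $CL^2t\sqrt p$. The kept signal $\Xi$ has $r\le CLt^2$ rows and rank at most $k$. Let $X=\Xi+W$ be the corresponding part of a fresh clone, and put $\delta=CL\sqrt{rp}$.

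*Case $r\ge p$.* Let $\Pi$ project onto the column space of $\Xi$. Then $\|W^\top W-rI\|_{\rm op}+2\|\Pi W\|_{\rm op}^2\le\delta$. For a unit vector $v$,

$$2|\langle\Xi v,Wv\rangle|\le\tfrac12\|\Xi v\|^2+2\|\Pi W\|_{\rm op}^2.$$

It follows that

$$\tfrac12\Xi^\top\Xi-\delta I\preceq X^\top X-rI\preceq\tfrac32\Xi^\top\Xi+\delta I.$$

Let $V$ contain the leading $\min(k,p)$ eigenvectors of the middle matrix. By the right inequality, its remaining eigenvalues are at most $\delta$. By the left inequality, $\|\Xi v\|^2\le4\delta$ for every unit $v$ orthogonal to $V$. Hence $\|\Xi(I-VV^\top)\|_F^2\le4k\delta$.

*Case $r<p$.* The same argument for $X^\top$ gives a matrix $U$ with at most $k$ orthonormal columns and $\|(I-UU^\top)\Xi\|_F^2\le4k\delta$. The matrix $U^\top\Xi$ has at most $k^2s$ nonzero entries. Entrywise thresholding on a fresh clone estimates it with squared error at most $Ck^2sL$. Let $V$ be an orthonormal basis of the row space of this estimate. Then $\|\Xi(I-VV^\top)\|_F^2\le4k\delta+Ck^2sL$.

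In both cases $V$ has at most $k$ columns, and $\|\Theta(I-VV^\top)\|_F^2\lessapprox t\sqrt p+s$. The exceptional event contributes $O(1)$ in expectation. The detection step, with the estimator of Theorem 4, adds at most $CkL^2h_G(b)$. Selecting among the bases on a final clone and applying (F1) completes the proof. ∎

**Proof of Corollary 2.** Divide the line into blocks of length $\lceil\Delta/4\rceil$, the last possibly shorter. At least half of each run is covered by blocks lying inside it. Projection onto blockwise constant vectors therefore keeps at least half of the energy of any $f\in\mathcal F$. The chi-squared test on these $O(n/\Delta)$ coordinates has rate $C\sqrt{n/\Delta}$. Theorem 4 on the path gives a polynomial-time estimator of rate $CL^2n/\Delta$.

Conversely, divide the line into $M=\lfloor n/\Delta\rfloor$ intervals with lengths in $[\Delta,2\Delta)$. They form an $(M,M)$ block system. The claims follow from Lemma D.1 and Theorems 1 and 2. ∎

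**Proof of Corollary 3.** Theorem 4 gives polynomial-time scalar procedures with both rates at most $CL^2b$.

For the lower bound we may assume that $b$ is large. Put $r=\lfloor b/4\rfloor$, and consider north-east paths with $r$ vertices that start at $(2,2)$. Each path is connected, avoids the border of the grid, and has at most $b$ outgoing edges. Its complement is also connected, because every other site can reach the border within its own row.

Theorem 1.1 of Arias-Castro et al. (2008) concerns a mean $\mu_r$ placed on an unknown path of this kind, in standard Gaussian noise. It states that the minimax sum of the two error probabilities tends to one if $\mu_r\log r\,(\log\log r)^{1/2}\to0$. Taking $\mu_r^2=(\log r)^{-3}$ gives $T^*\ge r/\log^3r$ for large $r$. Since $T^*\le CH^*$, we obtain $T^*\approx H^*\approx b$. Theorems 1–3 give the remaining claims. ∎

# References

Arias-Castro, E., Candès, E. J., Helgason, H. & Zeitouni, O. (2008), 'Searching for a trail of evidence in a maze', *The Annals of Statistics* **36**(4), 1726–1757.

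Benczúr, A. A. & Karger, D. R. (1996), 'Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time', *Symposium on Theory of Computing*.

Berthet, Q. & Rigollet, P. (2013), 'Complexity theoretic lower bounds for sparse principal component detection', *Conference on Learning Theory*.

Brennan, M. & Bresler, G. (2020), 'Reducibility and statistical-computational gaps from secret leakage', *Conference on Learning Theory*.

Brennan, M., Bresler, G. & Huleihel, W. (2018), 'Reducibility and computational lower bounds for problems with planted sparse structure', *Conference on Learning Theory*.

Carbery, A. & Wright, J. (2001), 'Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$', *Mathematical Research Letters* **8**, 233–248.

Diakonikolas, I., Iakovidis, G., Kane, D. M. & Zarifis, N. (2025), 'Robust learning of multi-index models via iterative subspace approximation', arXiv preprint.

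Fan, Z. & Guan, L. (2018), 'Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs', *The Annals of Statistics* **46**, 3217–3245.

Johnstone, I. M. & Lu, A. Y. (2009), 'On consistency and sparsity for principal components analysis in high dimensions', *Journal of the American Statistical Association* **104**, 682–693.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. & Wu, A. Y. (2004), 'A local search approximation algorithm for $k$-means clustering', *Computational Geometry* **28**, 89–112.

Lei, J. & Rinaldo, A. (2015), 'Consistency of spectral clustering in stochastic block models', *The Annals of Statistics* **43**, 215–237.

Li, K.-C. (1992), 'On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma', *Journal of the American Statistical Association* **87**, 1025–1039.

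Löffler, M., Wein, A. S. & Bandeira, A. S. (2022), 'Computationally efficient sparse clustering', *Information and Inference* **11**.

Ma, Z. & Wu, Y. (2015), 'Computational barriers in minimax submatrix detection', *The Annals of Statistics* **43**, 1089–1116.

Madrid Padilla, O. H., Sharpnack, J., Scott, J. G. & Tibshirani, R. J. (2018), 'The DFS fused lasso: linear-time denoising over general graphs', *Journal of Machine Learning Research* **18**.

Nash-Williams, C. St. J. A. (1961), 'Edge-disjoint spanning trees of finite graphs', *Journal of the London Mathematical Society* **36**, 445–450.

Pilliat, E., Carpentier, A. & Verzelen, N. (2023), 'Optimal multiple change-point detection for high-dimensional data', *Electronic Journal of Statistics* **17**.

Roskind, J. & Tarjan, R. E. (1985), 'A note on finding minimum-cost edge-disjoint spanning trees', *Mathematics of Operations Research* **10**, 701–708.

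Schramm, T. & Wein, A. S. (2022), 'Computational barriers to estimation from low-degree polynomials', *The Annals of Statistics* **50**, 1833–1858.

Sharpnack, J., Krishnamurthy, A. & Singh, A. (2013), 'Detecting activations over graphs using spanning tree wavelet bases', *Artificial Intelligence and Statistics*.

Tutte, W. T. (1961), 'On the problem of decomposing a graph into $n$ connected factors', *Journal of the London Mathematical Society* **36**, 221–230.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, G., Lou, M. & Pananjady, A. (2023), 'Do algorithms and barriers for sparse principal component analysis extend to other structured settings?', arXiv preprint.

Wang, T. & Samworth, R. J. (2018), 'High dimensional change point estimation via sparse projection', *Journal of the Royal Statistical Society Series B* **80**, 57–83.

Yang, Y. & Barron, A. (1999), 'Information-theoretic determination of minimax rates of convergence', *The Annals of Statistics* **27**, 1564–1599.

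Yang, Z., Zhang, L., Liu, B. & Liu, Y. (preprint), 'Fit first and detect later: a unified decoupled framework for change detection in high dimensions'.

Yu, Y., Madrid Padilla, O. H. & Rinaldo, A. (2022), 'Optimal partition recovery in general graphs', *Artificial Intelligence and Statistics*.
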